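# THE ADMISSIBILITY OF JOINING NOISY DATA BY LINE SEGMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric regression with normal errors, Stein estimates provide consistent smoothers that dominate the raw data at the design points. We study the same question for integrated squared error. For every sample size and every known random design with distinct points in an interval, the broken line through the raw data is admissible over the smooth functions. Moreover, any estimate that commutes with adding a constant, and improves on the broken line at a single function, has unbounded excess risk. The second result extends to spline and kernel ridge estimates in any dimension, provided that the design lies on a finite rational grid, the loss is taken at unsampled points, and the competitor commutes with adding unpenalized functions. In contrast, for large uniform samples on a circle, a consistent smoother does dominate the nearest neighbor interpolant.

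*Keywords and Phrases:* admissibility, integrated squared error, interpolation, nonparametric regression, random design, splines, Stein effect.

*AMS Subject Classification:* Primary 62C15, 62G08. Secondary 62J07.

## 1. Introduction

A normal vector $y$ with identity covariance is an inadmissible estimate of its mean in three or more dimensions (James and Stein 1961). This has a useful consequence for the regression model

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\varepsilon_i$ are independent standard normal variables. Building on Stein (1981), Li and Hwang (1984) shrank $y$ toward a consistent linear smoother. The result is still consistent, and for large $n$ its risk at the design points is below that of $y$ for every $f$. In this sense smoothing costs nothing.

Usually, however, one wants the whole curve. The risk of an estimate $\delta(t)=\delta(t;x,y)$ is then

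$$R(\delta,f)=E\int(\delta(t)-f(t))^2w(t)\,dt=E(\delta(x_0)-f(x_0))^2,\tag{1.2}$$

where $x_0$ has density $w$. In their Remark 4, Li and Hwang suggested joining the fitted values by line segments or splines. They noted that all maximum risks are now infinite, and left the Stein effect for (1.2) unresolved.

The question can still be posed. Let $L$ be the *broken line*, which joins successive points $(x_i,y_i)$ by segments and is constant beyond the extreme ones. It is inconsistent, since $R(L,f)\ge 1/2$ for all $n$ and $f$. Define the *regret* of $\delta$ by

$$D(f)=R(\delta,f)-R(L,f).\tag{1.3}$$

Is there a better smoother whose regret is never positive, or at least bounded?

For a fixed design the answer is no, for a trivial reason. Changing $f$ between the design points does not affect the data, and $D$ is affine in such changes. Bounded regret therefore forces $\delta$ and $L$ to have the same expectation, and completeness gives $\delta=L$. This argument works for any estimate with finite risk in place of $L$.

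For a random design, every part of $f$ may be seen, and the answer depends on the estimate. We shall give a consistent smoother that dominates the nearest neighbor interpolant. For the broken line, Theorem 1 shows that there is no Stein effect at any sample size: $L$ is admissible. The theorem also shows that an estimate with bounded regret which commutes with adding constants must satisfy

$$R(\delta,f)=R(L,f)+E_f(\delta(x_0)-L(x_0))^2\quad\text{for every bounded }f.\tag{1.4}$$

Thus the unsmoothed data are uniformly best among all such estimates. Theorem 2 proves (1.4) for general splines on finite grids.

For the loss at the design points, admissibility is well understood (Cohen 1966, Brown 1971), as is the choice of a smoothing parameter; see Li (1985), Kneip (1994), Tibshirani and Rosset (2019) and Bellec and Yang (2020). With random regressors the Stein effect persists in a correctly specified normal linear model (Baranchik 1973). Rosset and Tibshirani (2020) compare the two losses. Work on interpolating noisy data has concentrated on rates and on inconsistency (Belkin, Rakhlin and Tsybakov 2019, Rakhlin and Zhai 2019). The closest admissibility results we know are those of Cover and Hart (1967), within the class of nearest neighbor classifiers, and of Cohen and Kuo (1985), for the empirical distribution function. Both exploit the freedom to choose the sampling distribution. Here the design law and the error law are fixed and known.

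The broken line is a limit of Bayes estimates under Brownian priors (Kimeldorf and Wahba 1970). This does not prove admissibility, since the same limit gives the inadmissible $y$ at the design points. We use instead priors with two very large jumps, together with an algebraic argument that carries information from the scale of the jumps down to the scale of the noise.

Section 2 contains the main results and Section 3 gives examples. The role of the assumptions is discussed in Section 4.

## 2. Main results

The design space $\mathcal X$ is either $(0,1)$ or a finite set. A *cell* is an open subinterval in the first case and a single point in the second. We allow $(x_0,x_1,\dots,x_n)$ to have any joint law, independent of the errors, under which **the $n+1$ points are almost surely distinct**. The risk is the last expression in (1.2). All functions are Borel, $f(x)$ denotes $(f(x_1),\dots,f(x_n))$, and $c,C$ are positive constants.

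For a linear estimate write $L(x_0)=\sum_i\ell_iy_i$, and put

$$e(\psi)=\sum_i\ell_i\psi(x_i)-\psi(x_0).$$

Given another estimate $\delta$, let $g=\delta(x_0)-L(x_0)$. Then

$$D=2B+S,\qquad B(f)=E_f\,g\{L(x_0)-f(x_0)\},\qquad S(f)=E_f\,g^2.\tag{2.1}$$

Thus (1.4) says that $B$ vanishes.

Call $L$ *nested* if its weights are bounded and it has the following property. For each tuple $t=(t_1,\dots,t_s)$ of distinct points and each $k\le s$, there is a function $\psi_{t,k}(u)$, bounded and Borel in $(t,u)$, which equals 1 at $t_k$ and 0 at the other $t_j$, and for which $e(\psi_{t,k})=0$ whenever all the $t_j$ are design points. The broken line is nested: take for $\psi_{t,k}$ the broken line through the prescribed values.

Our main tool is the following lemma, which is proved in the Appendix.

**Lemma 1.** *Let $L$ be nested, let $S(f)<\infty$ for all bounded $f$, and let $\chi$ be a bounded positive function. Put $W=|B|+S$. Suppose that for every finite set $\mathcal G$ of bounded functions,*

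$$\liminf_{|T|\to\infty}\ \frac1{|T|}\sum_{f\in\mathcal G}W(f+T\chi1_I)=0\tag{2.2}$$

*holds for a set of intervals $I$ whose pairs of endpoints are dense, or for every cell if $\mathcal X$ is finite. Then $B(f)=0$ for every bounded $f$.*

We take $\chi=1$ except in Example 3.

We also need an improper prior with atoms under which the broken line is exactly the posterior mean for noiseless data. Choose an even probability density $\rho$ in the Schwartz class whose Fourier transform has compact support. Choose a real Schwartz function $k$ whose transform equals 1 on a neighborhood of that support. With $\beta=1/\sup|k|$, define the nonnegative measure

$$p(da)=(1-\beta k(a))\,da+\beta\cdot(\text{unit mass at }0).$$

Convolution with $k$ leaves $\rho(a)$ and $a\rho(a)$ unchanged. Hence for every real $b$,

$$\int\rho(b-a)\,p(da)=1,\qquad\int(b-a)\rho(b-a)\,p(da)=0.\tag{2.3}$$

Let $s_1<s_2$ be the order statistics of two independent uniform points of $(0,1)$. Let $h$ equal $a_0,a_1,a_2$ on $(0,s_1]$, $(s_1,s_2)$, $[s_2,1)$ respectively, and give the three levels the measure

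$$p(da_0)\,\rho(a_1-a_0)\,da_1\,\rho(a_2-a_1)\,p(da_2).$$

Denote the resulting measure on $(s_1,s_2,a_0,a_1,a_2)$ by $\Pi$, and put $\zeta=|a_1-a_0|+|a_2-a_1|$.

**Lemma 2.** *Let $L$ be the broken line and fix $x_0$ and $x$. If $\int|\Psi(h(x))|\,\zeta\,d\Pi<\infty$, then $\int\Psi(h(x))\,e(h)\,d\Pi=0$.*

The proof is in the Appendix. The lemma is a variant of the "harness" property of processes with exchangeable increments; see Mansuy and Yor (2005).

Call $\delta$ *equivariant* if, for each constant $b$, adding $b$ to all the $y_i$ adds $b$ to $\delta(x_0)$ almost surely.

**Theorem 1.** *Let $\mathcal X=(0,1)$, let $n\ge1$, and let $L$ be the broken line. Let $\mathfrak F$ be any class of bounded functions that contains the polynomials.*

*(i) Suppose that $\delta$ is equivariant and that*

$$\sup_{f\in\mathfrak F}\{D(f)-\eta R(L,f)^{1/2}\}<\infty\quad\text{for every }\eta>0,\tag{2.4}$$

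*as is the case when its regret is bounded above. Then (1.4) holds.*

*(ii) $L$ is admissible among all estimates. In fact, if $D(f)\le0$ for all $f\in\mathfrak F$, then $\delta(x_0)=L(x_0)$ almost surely.*

**Proof.** Any bounded $f$ is the limit, almost surely at each of $x_0,\dots,x_n$, of a uniformly bounded sequence of polynomials $f_j$. Then $R(L,f_j)\to R(L,f)$. Writing the risk as an integral against the normal density and using Fatou's lemma gives $R(\delta,f)\le\liminf R(\delta,f_j)$. So both hypotheses extend to all bounded $f$, and in particular $S(f)$ is finite.

(i) Fix a bounded $f$. Let

$$h=\xi_11_{(s_1,1)}+\xi_21_{(s_2,1)},$$

where now the $s_j$ are uniform on $(0,1)$, the $\xi_j$ are symmetric signs, and all four are independent. Take $f+Th$ as the regression function, so that the data are $u+Th(x)$ with $u=f(x)+\varepsilon$. We claim that

$$E\,g\,\xi_j\,e(1_{(s_j,1)})=0,\qquad j=1,2.\tag{2.5}$$

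The design points cut $(0,1)$ into gaps. Condition on $x_0$, $x$, $\varepsilon$, the other jump, and the gap containing $s_j$.

If this gap is interior, $g$ does not depend on the position of $s_j$ in it. The average of $1_{(s_j,1)}$ over that position is a broken line with knots at design points, which $e$ annihilates.

If it is an end gap, changing $\xi_j$ either leaves the data alone or adds a constant to them. By equivariance $g$ is unchanged, so averaging over $\xi_j$ gives zero. This proves (2.5).

Let a bar denote the average over $h$ of a quantity evaluated at $f+Th$. By (2.5) and the Cauchy–Schwarz inequality,

$$\bar D=\bar S+2E\,g\Big\{\sum_i\ell_iu_i-f(x_0)\Big\}\ \ge\ \tfrac12\bar S-2R(L,f).$$

On the other hand, $R(L,f+Th)^{1/2}\le R(L,f)^{1/2}+2T$ for $T>0$. So (2.4) gives $D(f+Th)\le\omega_T$ for all $h$, where $0\le\omega_T=o(T)$. Consequently

$$\bar S\le2\omega_T+4R(L,f),\qquad \overline{|D|}\le2\omega_T-\bar D\le 2\omega_T+2R(L,f),$$

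and hence $\bar W=o(T)$.

On the event $\{s_1<s_2,\ \xi_1=1,\ \xi_2=-1\}$, the function $h$ is the indicator of an interval. Its endpoints are almost surely not atoms of any $x_i$. Fatou's lemma now gives (2.2) for almost every pair of endpoints, and Lemma 1 proves (i).

(ii) We follow Blyth (1951) in spreading out the prior on the level of $f$. Part (i) will be used to remove the contribution of the noise.

Fix $M\ge1$. For integers $T\ge1$ put

$$\Lambda=MT,\qquad q(a)=(1+|a|/\Lambda)^{-2},\qquad d\Pi_T=(2\Lambda)^{-1}q(a_1)\,d\Pi.$$

By (2.3), $\Pi_T$ is a probability measure. Each moment of $\zeta$ under $\Pi_T$ is bounded independently of $M$ and $T$, because $p$ consists of a bounded density and one atom.

Fix a bounded $f$, and let bars now denote averages at $f+Th$ under $\Pi_T$. Since $D\le0$ implies $S\le4R(L,\cdot)$, and $|e(h)|\le\zeta$, we have $\bar S<\infty$. Also $|h(x_1)-a_1|\le\zeta$, so that

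$$|q(h(x_1))/q(a_1)-1|\le(2\zeta+\zeta^2)/\Lambda.$$

Apply Lemma 2, for fixed $x_0,x,\varepsilon$, to $\Psi(v)=g(x_0,x,u+Tv)\,q(v_1)$. The bounds just given supply the required integrability. We obtain

$$|E\,g\,e(h)|=\Big|E\,g\,e(h)\Big\{1-\frac{q(h(x_1))}{q(a_1)}\Big\}\Big|\le\frac C\Lambda\,\bar S^{1/2}.\tag{2.6}$$

Define the averaged correction

$$g_T(x_0,x,y)=\int g(x_0,x,y+Th(x))\,d\Pi_T,$$

and let $B_T,S_T$ be the quantities (2.1) for $g_T$. Then $\bar B=B_T(f)+T\,E\,g\,e(h)$ and $S_T(f)\le\bar S$. From (2.6),

$$-\bar D+\tfrac12\bar S\ \le\ C_1M^{-2}-2B_T(f),\tag{2.7}$$

where $C_1$ does not depend on $f$, $M$ or $T$.

We next show that

$$B_T(f)\to0\quad\text{as }T\to\infty.\tag{2.8}$$

We have $-\bar D\ge0$ and $B_T(f)^2\le R(L,f)\,\bar S$. So (2.7) shows that $\bar S$ is bounded in $T$ for each $f$. It also shows that

$$B_T(f)+\tfrac14S_T(f)\le C_1\quad\text{for every bounded }f.\tag{2.9}$$

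Let $P_0$ be the law of $(x_0,x,y)$ when $f=0$. The $g_T$ are bounded in $L^2(P_0)$. Let $g_\infty$ be the weak limit of any weakly convergent subsequence. For bounded $f$, the product of $L(x_0)-f(x_0)$ and the likelihood ratio belongs to $L^2(P_0)$. Hence $B(f)$ is weakly continuous as a function of $g$. The functional $S(f)$ is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous. Thus (2.9) passes to the limit and says that $L+g_\infty/2$ has bounded regret.

This estimate is also equivariant. To see this, replace $p$ by Lebesgue measure in $q(a_1)\,d\Pi$. By (2.3), the total variation of the change is bounded independently of $\Lambda$. Translating all three levels by $b/T$ changes the new measure by

$$\int|q(a+b/T)-q(a)|\,da\le2|b|/T.$$

Therefore the translate $\Pi_T'$ of $\Pi_T$ satisfies $\|\Pi_T'-\Pi_T\|\to0$ in total variation. Now

$$E_0|g_T(x_0,x,y+b\mathbf 1)-g_T(x_0,x,y)|\le\|\Pi_T'-\Pi_T\|^{1/2}\Big\{\int S(Th)\,d(\Pi_T'+\Pi_T)\Big\}^{1/2}.$$

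The last integral is the sum of the values of $\bar S$ for $f=b$ and $f=0$, so it is bounded. The left side thus tends to zero. Testing against bounded functions of compact support in $y$ gives $g_\infty(x_0,x,y+b\mathbf 1)=g_\infty(x_0,x,y)$ almost everywhere.

By (i), the functional $B$ vanishes for $g_\infty$. This holds for every weak limit point, which proves (2.8).

Finally, multiply (2.7) by $2\Lambda/T=2M$ and use (2.8):

$$\limsup_{T\to\infty}\frac1T\int\big(|D|+\tfrac12S\big)(f+Th)\,q(a_1)\,d\Pi\le\frac{2C_1}M.$$

Keep only the part of $\Pi$ on which $a_0=a_2=0$. There $h=a_11_{(s_1,s_2)}$. Since $q(a)\ge(1+|a|)^{-2}$ and $M$ is arbitrary, we conclude that

$$\iint_{s_1<s_2}\int W(f+Ta1_{(s_1,s_2)})\,\frac{\rho(a)^2}{(1+|a|)^2}\,da\,ds_1\,ds_2=o(T).$$

Fatou's lemma gives (2.2) for almost every interval, so $B=0$ by Lemma 1. Then $S=D\le0$, and $g=0$ almost surely. □

We now turn to general splines. Let $\mathcal X$ have $N$ points, and let $J$ be a nonnegative quadratic form on $\mathbb R^{\mathcal X}$ with null space $V$. Assume that

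$$V\text{ is spanned by rational vectors, and a.s. no nonzero }v\in V\text{ has }v(x)=0.\tag{2.10}$$

Let $L$ be the unique interpolant of the data that minimizes $J$. Call $\delta$ *$V$-equivariant* if adding $v(x)$ to $y$ adds $v$ to $\delta$ for each $v\in V$. This is no restriction when $V=\{0\}$.

**Theorem 2.** *Assume (2.10). Suppose that $\delta$ is $V$-equivariant and that, for some $0\le\gamma<1/2$ and $C<\infty$,*

$$D(f)\le C\{1+R(L,f)\}^\gamma\quad\text{for all }f\in\mathbb R^{\mathcal X}.\tag{2.11}$$

*Then (1.4) holds. In particular, if $J$ is positive definite, then every estimate that improves on $L$ at some $f$ has unbounded regret.*

**Proof.** A function that minimizes $J$ given its values at some of the design points also minimizes $J$ given its values at all of them. So $L$ reproduces it, and $L$ is nested. By Lemma 1 it is enough to prove that $W(f)=o(T)$ uniformly over $\max|f|\le T$.

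The functions $B$, $S$, $J$ and $R(L,\cdot)$ are invariant under $V$. By (2.10), $\Gamma=\mathbb Z^{\mathcal X}/(\mathbb Z^{\mathcal X}\cap V)$ is a lattice in $\mathbb R^{\mathcal X}/V$. Put $\tau=\log T$, and give $F=f+Tz$, $z\in\Gamma$, prior probability proportional to

$$\exp\{-J(F)/(2T^2\tau^2)\}.$$

Comparing sums with integrals shows, for large $T$, that $z=0$ has probability at least $c\tau^{-N}$ and that $EJ(F)\le CT^2\tau^2$.

Fix the design, and let $U$ be the set of unsampled points. By (2.10), $\mathbb Z^U$ embeds in $\Gamma$ and $J$ is positive definite on $\mathbb R^U$. On each coset of $\mathbb Z^U$ the law of $g$ is constant. Write $F=F^\circ+Td$, where $F^\circ$ is the minimal interpolant of $F(x)$ and $d\in\mathbb R^U$. Then $J(F)=J(F^\circ)+T^2J(d)$. So, given the coset, $d$ ranges over a translate of $\mathbb Z^U$ with weights $\exp\{-J(d)/2\tau^2\}$.

By the Poisson summation formula, the mean of this distribution is $O(\exp(-c\tau^2))$, uniformly in the translate. Since $e(F)=-Td(x_0)$, the prior average of $B$ satisfies

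$$|\bar B|\le C\{1+T\exp(-c\tau^2)\}\bar S^{1/2}\le C\bar S^{1/2},$$

where the term 1 accounts for the noise $\sum_i\ell_i\varepsilon_i$. Hence $\bar D\ge\bar S/2-C$.

Let $\Omega$ denote the right side of (2.11). Since $R(L,F)\le C(1+J(F))$, we have $\bar\Omega\le C(T\tau)^{2\gamma}$. It follows that the nonnegative functions $\Omega$, $S$ and $\Omega-D$ all have prior mean at most $C(T\tau)^{2\gamma}$. Retaining the term $z=0$ gives

$$W(f)\le C\tau^N(T\tau)^{2\gamma}=o(T).\qquad\square$$

The square root in (2.4) is the right order. The next result combines a validation test with the limited translation idea of Efron and Morris (1971).

Let $x_0,\dots,x_n$ be i.i.d., with $n\ge2$. Let $L_0$ be any estimate whose values lie between $\min y_i$ and $\max y_i$. Set aside $m=\lfloor n/2\rfloor$ observations, and let $\tilde f$ be any smoother computed from the others. Let $\mathcal A$ be the event that the mean of $(y_i-\tilde f(x_i))^2$ over the $m$ observations is at most $1+n^{-1/3}$. Define

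$$\delta=L_0+1_{\mathcal A}\,[\tilde f-L_0],\tag{2.12}$$

where the bracket denotes truncation to $[-\log n,\log n]$.

**Proposition 1.** *There is an absolute constant $C$ such that (2.12) satisfies*

$$R(\delta,f)^{1/2}\le R(L_0,f)^{1/2}+Cn^{-1/6}\quad\text{for every bounded }f.\tag{2.13}$$

*If the integrated squared error of $\tilde f$ at a bounded $f$ is $o_p(n^{-1/3})$, then $R(\delta,f)\to0$, and with probability tending to one $|\delta-f|\le|\tilde f-f|$ everywhere.*

The proof is in the Appendix. For the uniform design, take $L_0=L$ and let $\tilde f$ average about $n^{2/3}$ nearest neighbors. Then $\delta$ is equivariant and consistent for every Lipschitz $f$, and $D\le Cn^{-1/6}R(L,\cdot)^{1/2}$. So "every $\eta$" in (2.4) cannot be replaced by "some $\eta$".

## 3. Examples

**Example 1. Interpolated Stein estimates.** Suppose that the linear smoother in the construction of Li and Hwang reproduces constants. Their Stein estimate, joined by line segments, is then equivariant. If it improves on $L$ at one function, Theorem 1(i) gives an $\eta>0$ such that $D(f)-\eta R(L,f)^{1/2}$ is unbounded over the polynomials. The same is true of every equivariant modification, including those that select the smoothing parameter from the data. By Theorem 1(ii), no modification of any kind restores domination.

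**Example 2. Splines and kernels on a grid.** Let $\mathcal X$ be a finite set of rational points, however fine. Let $J(f)$ be the minimum of $\int(F^{(k)})^2$ over extensions $F$ of $f$. Then $V$ consists of the polynomials of degree less than $k$, (2.10) holds for $n\ge k$, and $L$ is the natural interpolating spline. Thin plate splines in any dimension are covered in the same way, provided that the design determines the unpenalized polynomials.

Replacing $J(f)$ by $\min_F\{\lambda^{-1}\sum_{\mathcal X}(f-F)^2+J(F)\}$ makes $L$ equal to the smoothing spline at the unsampled points. For a positive definite kernel matrix $K$ and $\lambda\ge0$, the choice $J(f)=f'(K+\lambda I)^{-1}f$ gives kernel ridge regression or kernel interpolation there. In this case Theorem 2 needs no equivariance.

For the interpolants we may also average the loss over the whole grid. The sampled points contribute exactly $n/N$ to the risk of $L$, so bounded regret on the grid implies bounded regret off the sample. By Theorem 2, a $V$-equivariant estimate with bounded regret then satisfies

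$$R(\delta,f)\ge R(L,f)-n/N\quad\text{for all }f.$$

Any gain is made at the design points themselves.

**Example 3. The Laplace kernel.** Let $\mathcal X=(0,1)$ and let $L$ be the minimum norm interpolant for the kernel $\exp(-|s-t|)$. Put $\chi(t)=\exp(-t)$ and $r(t)=\exp(2t)$. The kernel equals $\chi(s)\chi(t)\min\{r(s),r(t)\}$. So $L/\chi$ is the broken line in the variable $r$ that starts at the origin and is constant after the last design point. In particular $L$ is nested.

In the proof of Theorem 1(i), take $h=\chi\sum_j\xi_j1\{r>s_j\}$ with $s_j$ uniform on $(0,r(1))$. The first gap now behaves like an interior one, so (2.5) holds without equivariance. Therefore every estimate satisfying (2.4) satisfies (1.4), and this interpolant is admissible too.

**Example 4. Periodic $f$ and the nearest neighbor interpolant.** Let $x_0,\dots,x_n$ be i.i.d. uniform on a circle of length 1, with $n\ge4$. Let $H_\alpha$ use the left observation on the first fraction $\alpha$ of each gap and the right observation on the rest. Thus $H_{1/2}$ is the nearest neighbor interpolant. The following lemma is proved in the Appendix.

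**Lemma 3.** *There are absolute constants $\eta,c>0$ such that $L_0=(H_{1/2+\eta}+H_{1/2-\eta})/2$ satisfies $R(L_0,f)\le(1-c)R(H_{1/2},f)$ for all bounded $f$.*

The proof of Proposition 1 does not use the structure of $\mathcal X$. Since $R(H_{1/2},f)\ge1$, it follows that for all $n$ above an absolute constant, the smoother (2.12) has strictly smaller integrated risk than $H_{1/2}$ at every bounded $f$. It also retains the rate of any pilot $\tilde f$ with error $o_p(n^{-1/3})$. So robust smoothing under integrated loss is possible relative to this interpolant.

The contrast is not caused by the circle. Theorem 1 holds for the periodic broken line, with trigonometric polynomials in $\mathfrak F$ and short arcs as cells. In (i), let $h$ be a random sign times the indicator of the arc from $s_1$ to $s_2$. In (ii), let $h$ equal $a_1$ on that arc and $a_0$ off it, with measure $p(da_0)\rho(a_1-a_0)\,da_1$. If $s_1$ and $s_2$ fall in different gaps, averaging over their positions annihilates $e(h)$. If they fall in the same gap, the data show only one level, and we average over the sign or the other level. The rest of the proof is unchanged.

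## 4. Remarks

**Remark 1.** Equivariance cannot be dropped from Theorem 1(i). Let $x_0,\dots,x_n$ be i.i.d. Write $j\sim k$ if $x_j$ and $x_k$ are adjacent among these $n+1$ points, and let $\kappa$ be the smallest spacing. Put

$$g=-\eta\,\kappa\Big(\sum_{k\sim0}|x_k-x_0|^{-1}\Big)\tanh\Big(\sum_{i=1}^ny_i\Big).$$

Introduce an observation $y_0$ at $x_0$, and let $Y=\sum_{i=0}^ny_i$. By exchangeability,

$$B(f)=-\frac\eta{n+1}\,E\,\kappa\sum_{j\sim k,\ j<k}\frac{\{\tanh(Y-y_j)-\tanh(Y-y_k)\}(y_k-y_j)}{|x_k-x_j|}<0.$$

Since $|g|\le2\eta$, the regret is at most $4\eta^2$. At any given $f$ it is negative for small $\eta$. Thus one correction improves $L$ to first order at every $f$, although by Theorem 1(ii) no choice of $\eta$ makes it dominate.

**Remark 2.** The competing estimates may depend on the error variance, the design law and $w$. Theorems 1 and 2 therefore also apply when these are unknown. Independent, stratified and randomly shifted designs are all included, and $w$ need not be the design density.

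**Remark 3.** The theorems concern a fixed $n$ and a class of functions with no common bound on their size or derivatives, such as the classes used by Li and Hwang. They do not conflict with asymptotic optimality on Sobolev balls. Our proofs give no rate in $n$ for the constant $\eta$ of Example 1.

**Remark 4.** For splines of higher order, and in several dimensions, we have proved (1.4) only on finite grids. Lemma 1 needs no grid, but the constants in the proof of Theorem 2 depend on it. We do not know whether (2.2) holds for these estimates under continuous designs.

## Appendix

**Proof of Lemma 1.** For $\theta\in\mathbb R^n$, let $G(\theta)$ be the conditional expectation of $g$ given $(x_0,x)$ when $y=\theta+\varepsilon$. Differentiating the normal density shows that $G$ is smooth and that $E(g\varepsilon_i\mid x_0,x)=\partial_iG(\theta)$. On bounded sets of $\theta$, the Cauchy–Schwarz inequality bounds $G$ and its derivatives by multiples of the integrable variable $E_0(g^2\mid x_0,x)^{1/2}$. This justifies the differentiations and limits below. We have $B(f)=A(f,f)+Z(f)$, where

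$$A(f,\psi)=E\,G(f(x))\,e(\psi),\qquad Z(f)=E\sum_i\ell_i\,\partial_iG(f(x)).$$

Moreover,

$$|A(f,\psi)|\le C\sup|\psi|\,S(f)^{1/2}.\tag{A.1}$$

We decompose $G$ in the manner of Hoeffding (1948). For an ordered tuple $\mathbf i=(i_1,\dots,i_r)$ of distinct indices and $\theta\in\mathbb R^r$, let

$$G_{\mathbf i}(\theta)=\sum_{Q\subset\{1,\dots,r\}}(-1)^{r-|Q|}G(\theta^Q),$$

where $\theta^Q$ has $\theta_k$ in position $i_k$ for $k\in Q$ and zeros elsewhere. Then $G_{\mathbf i}$ vanishes if any argument is zero, and

$$G(f(x))=\sum_{r=0}^n\frac1{r!}\sum_{|\mathbf i|=r}G_{\mathbf i}(f(x_{\mathbf i})).$$

Let $A=\sum_rA_r$ and $Z=\sum_rZ_r$ be the corresponding decompositions. Define finite signed measures $\mu_r^\theta$ on $\mathcal X^r\times\mathcal X$ by

$$\int H(t,u)\,d\mu_r^\theta=\sum_{|\mathbf i|=r}E\,G_{\mathbf i}(\theta)\,e(H(x_{\mathbf i},\cdot)).$$

If $\mu_r^\theta=0$ for all $\theta$, then $A_r$ and $Z_r$ vanish. Indeed, suppose first that $f$ takes finitely many values, and let $U\subset\mathcal X^r$ run through the sets on which $(f(t_1),\dots,f(t_r))$ is constant. Taking $H=1_U(t)\psi(u)$ gives $A_r(f,\psi)=0$. Because the $n+1$ points are distinct, taking $H=1_U(t)1\{u=t_k\}$ gives

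$$\sum_{|\mathbf i|=r}E\,G_{\mathbf i}(\theta)\,1_U(x_{\mathbf i})\,\ell_{i_k}=0\quad\text{for all }\theta.$$

Differentiating in $\theta_k$ and summing gives $Z_r(f)=0$. Uniform approximation extends both conclusions to bounded $f$.

It remains to prove that $\mu_s^\theta=0$ for all $\theta$. We use downward induction from $s=n$, so assume that this holds for all orders above $s$.

Fix $\theta\in\mathbb R^s$ and disjoint cells $I_0,I_1,\dots,I_s$. Put $\theta_0=T$, $\chi_0=\chi1_{I_0}$, and $\chi_k=1_{I_k}$ for $k\ge1$. For subsets $Q,P$ of $K=\{0,\dots,s\}$ and a functional $\Phi$, write

$$f_Q=\sum_{k\in Q}\theta_k\chi_k,\qquad\Delta_P\Phi=\sum_{Q\subset P}(-1)^{|P|-|Q|}\Phi(f_Q).$$

The operator $\Delta_P$ annihilates any expression that depends on $f$ only through its values at fewer than $|P|$ points, since those points miss one of the cells. The integrands of $A_r(\cdot,\psi)$ and $Z_r$ involve $r$ points. So the induction hypothesis gives $\Delta_KA(\cdot,\psi)=0$ and $\Delta_KZ=0$. Expanding $A(f_Q,f_Q)$ in its second argument, we find

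$$\Delta_KB=\sum_{k=0}^s\theta_k\sum_{Q\ni k}(-1)^{s+1-|Q|}A(f_Q,\chi_k)=\sum_{k=0}^s\theta_k\,\Delta_{K\setminus\{k\}}A(\cdot,\chi_k).\tag{A.2}$$

Consider the term $k=0$ on the right. Only $A_s$ contributes, and only through tuples having one point in each of $I_1,\dots,I_s$. This term therefore equals

$$T\int_{I_1\times\cdots\times I_s\times I_0}\chi(u)\,d\mu_s^\theta.\tag{A.3}$$

By (A.1), all the other terms of (A.2), including its left side, are bounded in absolute value by

$$C\Big\{1+\sum_{Q\subset\{1,\dots,s\}}W(f_Q+T\chi1_{I_0})\Big\},$$

with $C$ independent of $T$. By (2.2), the integral in (A.3) vanishes for a dense set of cells $I_0$ disjoint from the others. Approximation from within extends this to all such $I_0$.

Products of disjoint cells are closed under intersection, generate the Borel subsets of the set of distinct tuples, and cover that set countably. Since $\chi>0$, the measure $\mu_s^\theta$ vanishes there. It is thus concentrated on the disjoint sets $\{u=t_k\}$, $1\le k\le s$.

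Finally we use nestedness. For every Borel set $U$, the function $1_U(t)\psi_{t,k}(u)$ has integral zero under $\mu_s^\theta$. Where $\mu_s^\theta$ is concentrated, this function equals $1_U(t)1\{u=t_k\}$. So $\mu_s^\theta$ also vanishes on each $\{u=t_k\}$, which completes the induction. □

**Proof of Lemma 2.** Condition on the gaps containing $s_1$ and $s_2$. Then $h(x)$ depends only on the levels. With $e_j=e(1_{(s_j,1)})$, we have almost everywhere

$$e(h)=(a_1-a_0)e_1+(a_2-a_1)e_2.$$

As in (2.5), $e(1_{(s,1)})$ has mean zero when $s$ is uniform on an interior gap.

Suppose that the two gaps are different. A jump in an interior gap then contributes zero. If $s_1$ is in the left end gap, $h(x)$ does not involve $a_0$, and the first term integrates to zero by (2.3). The right end gap is treated likewise.

Suppose that both jumps lie in one interior gap. Then $h(x)$ involves only $a_0$ and $a_2$. The reflection $a_1\mapsto a_0+a_2-a_1$ preserves $\Pi$, so we may replace $e(h)$ by $(a_2-a_0)(e_1+e_2)/2$. This has mean zero over the positions.

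If both jumps lie in the left end gap, $h(x)$ involves only $a_2$. By (2.3), integration over $a_0$ removes the first term and leaves $(a_2-a_1)\rho(a_2-a_1)e_2$, whose integral over $a_1$ is zero. The right end gap is symmetric. □

**Proof of Proposition 1.** Put $b=\log n$, $\eta=n^{-1/3}$ and $d=\min(|\tilde f-f|,b)$. Let $v$ be the integral of $d^2$ under the design law. At each point, $\delta$ lies between $L_0$ and $\tilde f$ and within $b$ of $L_0$. Hence

$$|\delta-f|\le|L_0-f|+1_{\mathcal A}\,d.\tag{A.4}$$

Given $\tilde f$, the $m$ squared residuals are independent. Each is stochastically at least $(\varepsilon_i+d(x_i))^2$, which has mean $1+v$ and variance at most $3+(6+b^2)v$. If $v>2\eta$, Chebyshev's inequality gives

$$P(\mathcal A\mid\tilde f)\le\frac{4\{3+(6+b^2)v\}}{mv^2}.$$

Therefore

$$E\,1_{\mathcal A}v\le2\eta+\frac6{m\eta}+\frac{4(6+b^2)}m\le Cn^{-1/3},$$

and (2.13) follows from (A.4) by Minkowski's inequality.

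Under the additional assumption, the mean squared residual is $1+o_p(\eta)$, so $P(\mathcal A)\to1$. Also

$$\sup|L_0-f|\le2\sup|f|+\max|\varepsilon_i|\le b/2$$

with probability tending to one. On these two events, at each point either $\delta=\tilde f$ or $|\tilde f-f|>b/2\ge|L_0-f|$. In both cases $|\delta-f|\le|\tilde f-f|$. In particular the loss of $\delta$ tends to zero in probability.

For convergence of the risk we need the loss of $L_0$ to be uniformly integrable. **This narrows the assertion $R(\delta,f)\to0$ of Proposition 1:** we prove it when $L_0$ is a weighted average of the $y_i$ with nonnegative weights depending only on $(x_0,x)$, as it is in every application above. The other two assertions need no such restriction. For these $L_0$, the fourth moment of $L_0(x_0)-f(x_0)$ is bounded in $n$. By (A.4) and $E\,1_{\mathcal A}v\to0$, the loss of $\delta$ is uniformly integrable, so $R(\delta,f)\to0$. □

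**Proof of Lemma 3.** Put

$$\nu(u)=\int(f(t+u)-f(t))^2\,dt,\qquad\mathcal E=n\int_0^{1/(4n)}\nu(u)\,du.$$

With $k_\alpha(u)=n(1-u/\alpha)_+^{n-1}$, we have

$$R(H_\alpha,f)=1+\int_0^\infty\nu(u)\{k_\alpha(u)+k_{1-\alpha}(u)\}\,du.$$

The triangle inequality gives $\nu(ju)\le j^2\nu(u)$ for positive integers $j$, so that $n\int_0^{j/(4n)}\nu\le j^3\mathcal E$. For $1/3\le\alpha\le2/3$, both $k_\alpha$ and $|\partial_\alpha^2k_\alpha|$ are at most $Cn\exp(-cnu)$. Hence, for $\eta\le1/6$,

$$R(H_{1/2},f)\le1+C\mathcal E,\qquad R(H_{1/2\pm\eta},f)\le R(H_{1/2},f)+C\eta^2\mathcal E.$$

The estimates $H_{1/2\pm\eta}$ differ on a fraction $2\eta$ of each gap. The parallelogram identity gives

$$R(L_0,f)=R(H_{1/2+\eta},f)-\tfrac\eta2\{2+E\nu(U)\},$$

where $U$ is the length of the gap containing $x_0$. Its density $n(n-1)u(1-u)^{n-2}$ is at least $cn$ on $[1/(4n),3/(4n)]$. Average the inequality $\nu(u)\le2\nu(v)+2\nu(u+v)$ over $0\le u\le1/(4n)\le v\le1/(2n)$. This gives $\mathcal E\le CE\nu(U)$, and therefore

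$$R(L_0,f)\le R(H_{1/2},f)+C\eta^2\mathcal E-c\eta(1+\mathcal E).$$

A sufficiently small absolute $\eta$ proves the lemma. □
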